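# Multipoint Methods of Maximal Uniform Order for a Zero in a Cluster of Zeros of an Analytic Function

Claude

*Autonomous unpublished manuscript*

**Abstract:** The error constants of the fifth and eighth order weighted Newton methods of Sivakumar and Jayaraman become unbounded when two zeros approach each other. We determine the highest order that can be kept with a bounded constant. Consider analytic functions, with fixed bounds, that have at most $m$ zeros near the starting point, with no assumption on their separation or multiplicities. The error is the distance to the nearest zero. For every $n>m$, we show that a method using $n$ values of the function at complex points has order $2^{n-m}$ uniformly on this class, and order $2^{n-1}$ at each simple zero. No deterministic method using $n$ linear functionals has a higher uniform order. The case $m=1$ is the uniform form of the Kung–Traub bound. The general methods use branching and depend on the bounds of the class. An explicit weighted Newton method is given for $m=2$, $n=3$.

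**Keywords:** nonlinear equation; multipoint iteration; cluster of zeros; optimal order; Kung–Traub bound

**MSC:** 65H05; 65Y20; 41A25

## 1. Introduction

Iterative methods for $f(x)=0$ are usually compared by the order they reach with a given number of evaluations. Newton's step $y=x-f(x)/f'(x)$ has order two at a simple zero $x^*$. Sivakumar and Jayaraman [1] follow it with the steps

$$
z=y-\frac{f(y)}{f'(y)}G_1(\eta),\qquad \hat z=z-\frac{f(z)}{f'(y)}G_2(\eta),\qquad \eta=\frac{f'(y)}{f'(x)}. \tag{1}
$$

Their main theorem states that suitable weights give order five with four evaluations and order eight with five. At simple zeros the best possible order is known. Kung and Traub [2] attained $2^{n-1}$ with $n$ evaluations and conjectured that it is maximal. Woźniakowski [3] proved this for Hermite information, and Colbrook [4] recently proved it in general; see also Castro Marín [5].

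These results allow the error constant to depend on the zero. The constants in [1] are polynomials in $f^{(k)}(x^*)/f'(x^*)$, so they blow up as two zeros merge. On the family $t^2-\delta^2$, the methods (1) with rational weights satisfy no uniform estimate of order above one (Section 5).

For an exactly multiple zero there are Schröder's method [6] and many higher order methods [7]. For clusters, Giusti, Lecerf, Salvy and Yakoubsohn [8] showed that Schröder's iteration converges quadratically until its distance from the cluster is comparable with the diameter. Becker, Sagraloff, Sharma and Yap [9] combine such steps with subdivision. We know of no published determination of the best uniform order for $m\ge2$.

Our objective is to find this order exactly. For analytic functions with fixed bounds and at most $m$ nearby zeros, evaluated at complex points, the maximal uniform order of deterministic approximation to one zero with $n\ge m$ evaluations is

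$$
2^{\,n-m}.
$$

For $n>m$, the method attaining it also has order $2^{n-1}$ at simple zeros. Thus the five evaluations that give order eight in [1] suffice for order sixteen at a simple zero, together with order eight uniformly through a double zero. Since one wasted evaluation halves the order, the method must lose no more than $m-1$ evaluations in total, although the cluster may split repeatedly and at unknown scales.

Section 2 contains the preliminaries and Section 3 constructs the methods. Section 4 proves their order and the matching bound. Section 5 compares them with (1), and Section 6 concludes.

## 2. Preliminaries

**Definition 1.** An *$n$-evaluation method* $\psi$ starts from $x\in\mathbb C$, asks successively for $n$ linear functionals of $f$, and returns a point $\psi(f,x)$. Each choice is a function of $x$ and the earlier answers. Values of $f$ and of its derivatives are examples of such functionals.

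**Definition 2.** For $m\ge1$ and $0<\theta<1$, the class $\mathcal F_m(\theta)$ consists of the pairs $(f,x)$ such that $f$ is analytic on $|t-x|<\theta$, $|f|\le1/\theta$ there, and

$$
\max_{1\le i\le m}|f^{(i)}(x)|\ge\theta .
$$

We write $Z(f)$ for the set of zeros in this disc and $e=\operatorname{dist}(x,Z(f))$.

If $f_0$ has a zero $x^*$ of multiplicity at most $m$, then one such class contains all $(f,x)$ with $x$ near $x^*$ and $f$ uniformly close to $f_0$ on a fixed neighbourhood of $x^*$.

**Definition 3.** A method has *uniform order at least $p$* on $\mathcal F_m(\theta)$ if there is $C$ such that $\operatorname{dist}(\psi(f,x),Z(f))\le Ce^p$ for every pair in the class with $e\le1/C$.

### 2.1. Orders of magnitude

We handle constants by the standard ultrapower construction [10]. Fix a nonprincipal ultrafilter $\mathcal U$ on the positive integers. "Most $\nu$" means all $\nu$ in some member of $\mathcal U$. Complex sequences $(a_\nu)$, identified when they agree for most $\nu$, form an algebraically closed field $K$.

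The bounded sequences form a valuation ring $\mathcal O$. Its maximal ideal $\mathfrak m$ consists of the sequences tending to zero along $\mathcal U$, and the limit gives the residue map $\operatorname{res}:\mathcal O\to\mathbb C$. Let $v$ be the valuation, so that $v(a)\ge v(b)$ means $a\in b\mathcal O$. Its value group is ordered and divisible. Larger valuation means smaller size.

Let $\mathcal A$ be the ring of uniformly bounded sequences of analytic functions on $|t|<\theta$, with the same identification. If $g\in\mathcal A$ and $a\in\mathfrak m$, then the Taylor coefficients of $g$ at $a$ lie in $\mathcal O$, and $(g-g(a))/(t-a)\in\mathcal A$. Call $f\in\mathcal A$ *admissible* if

$$
f=u\prod_{i=1}^N(t-\alpha_i),\qquad 1\le N\le m,\quad \alpha_i\in\mathfrak m,\quad u\in\mathcal A,\quad v(u(0))=0. \tag{2}
$$

The *zeros* of $f$ are the $\alpha_i$, counted with multiplicity.

If $(f_\nu,0)\in\mathcal F_m(\theta)$ and $e_\nu\to0$, then $(f_\nu)$ is admissible. Indeed, by Montel's theorem it has a limit along $\mathcal U$, and this limit vanishes at $0$ to an order $N\in[1,m]$. Hurwitz's theorem and division give (2). Applying (2) to a hypothetical sequence of counterexamples also shows that, uniformly on the class with $x=0$,

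$$
\operatorname{dist}(t,Z(f))=O\big(|f(t)|^{1/m}\big)\quad\text{for sufficiently small } e \text{ and } |t|. \tag{3}
$$

For $a\in\mathfrak m$ and $s>0$, put

$$
B(a,s)=\{t:v(t-a)\ge s\},\qquad D(a,s)=\{t:v(t-a)>s\}.
$$

We call $s$ the *depth* of the disc $B=B(a,s)$. This disc is partitioned into the *cells* $D(b,s)$, $b\in B$. After choosing $\lambda$ with $v(\lambda)=s$, we index the cells by the *coordinate* $\operatorname{res}((t-a)/\lambda)$ centred at $a$.

For a product of the form (2), with any number of factors, let $v_B(f)=\sum_i\min\{s,v(\alpha_i-a)\}$. Then

$$
v(f(t))=v_B(f)+\sum_{\alpha_i\in D(t,s)}\big(v(t-\alpha_i)-s\big),\qquad t\in B. \tag{4}
$$

So $v_B(f)$ is the minimum of $v(f)$ on $B$. If $v(c)=v_B(f)$, then $\operatorname{res}(f(t)/c)$ is a nonzero polynomial in the coordinate of $t$. Its roots, with multiplicity, are the coordinates of the zeros of $f$ in $B$.

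### 2.2. Data

Suppose values of $f$ are known at distinct *nodes* in $\mathfrak m$. Let $\omega$ be the monic polynomial with these nodes as roots, and let $H$ be the interpolating polynomial. A *candidate* is an admissible function with the given values. By repeated division, every candidate has the form

$$
f=H+\omega q,\qquad q\in\mathcal A. \tag{5}
$$

A candidate *survives* later evaluations if it agrees with them. If a value is zero, we return that node, so we assume that all values are nonzero.

In the manner of Steffensen's method, we replace a derivative at a node $x$ by a value at its *companion* $x+f(x)^2$. The node is then called *doubled*. If a candidate has a zero in $B(x,s)$, then $s\le v(f(x))$, so the companion lies in $D(x,s)$. A node is *alone* in a disc or cell if that set contains no other node except possibly its companion.

The next lemma is a form of Rouché's theorem.

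**Lemma 1.** *If $f,g$ are candidates and $v_B(f)<v_B(g)$, then each cell of $B$ contains at least as many zeros of $f$ as nodes.*

**Proof.** Let the cell $D(a,s)$ contain $h$ nodes and $N$ zeros of $f$. Take $v(\lambda)=s$ and $v(c)=v_B(f)$. The functions $\tilde f(\zeta)=f(a+\lambda\zeta)/c$ and $\tilde g(\zeta)=g(a+\lambda\zeta)/c$ belong to $\mathcal A$. The coefficient of $\zeta^N$ in $\tilde f$ is a unit, while all coefficients of $\tilde g$ lie in $\mathfrak m$. The difference $\tilde f-\tilde g$ vanishes at $h$ points of $\mathfrak m$, so its coefficients of degree below $h$ lie in $\mathfrak m$. Hence $N\ge h$. □

## 3. Construction of New Methods

We construct the methods over $K$ and transfer them to $\mathbb C$ in Section 4.

A *position with parameters $(r,L)$* consists of a set $S$ of candidates, a disc $B$ of depth $s$, and a value $M$, such that

$$
L>s,\qquad v_B(\omega)>M-rs+L, \tag{6}
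$$

and one of the following holds. Each type has a *region* in which later nodes must lie.

* **Type I.** A cell $D$ of $B$ contains no node. Every $f\in S$ has exactly $r$ zeros in $D$, and $v_B(f)=M$. The region is $D$.
* **Type II.** A node $x$ is alone in $B=B(x,s)$, and $M=v(f(x))$. Every $f\in S$ has exactly $r$ zeros in $B$, none in $D(x,s)$. Either $x$ is doubled, or the sum and the product of the coordinates of these zeros, centred at $x$, are independent of $f$. The region is $B\setminus D(x,s)$.
* **Type III.** A doubled node $x$ is alone in $B=B(x,s)$, and $M=v(f(x))$. Every $f\in S$ either has zeros as in type II, or has at most $r-1$ zeros in $B$ and at least one in $D(x,s)$. The region is $B$.

An evaluation in $B$ adds $s$ to $v_B(\omega)$. Thus **each evaluation in $B$ allows $r$ to be lowered by one in (6).**

### 3.1. Four basic steps

The first step treats an isolated zero by direct interpolation.

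**Lemma 2.** *Suppose a candidate $f$ has exactly one zero in a cell $D$ of a disc $B$ of depth $s$. Suppose also that $L\ge s$ and $v_B(\omega)>v_B(f)-s+L$. Then, after $k\ge0$ evaluations in $D$, one can name $z\in D$ such that every surviving candidate has a zero $\alpha$ with $v(z-\alpha)\ge2^kL$.*

**Proof.** Since $v_B(\omega)>v_B(f)$, (5) shows that all candidates have the same $v_B$ and the same residue polynomial on $B$. So each candidate $g$ has exactly one zero $\alpha_g$ in $D$. Put $\kappa=v_B(f)-s$. For candidates $g,h$, (4) and (5) give

$$
\kappa+v(\alpha_g-\alpha_h)=v(g(\alpha_h))\ge v(\omega(\alpha_h)).
$$

Suppose $v(\omega(\alpha_h))\ge\kappa+2^jL$ for all survivors $h$, as holds initially with $j=0$. Then any two of their zeros in $D$ differ by an element of valuation at least $2^jL$. Evaluating at one of these zeros gives the same hypothesis for $j+1$. At the end, name any one of them. □

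The second step aims at the centre of a cluster. Locating the centre of $r$ zeros through the $(r-1)$st derivative is a classical idea; compare [8]. We apply it to $H/\omega$, with a small offset.

**Lemma 3.** *Let $S\neq\emptyset$ be in a position of type I with $r\ge2$. There is $y\in D$ with the following properties, where $\tau_f$ is the minimum of $v(\alpha-y)$ over the zeros of $f$ in $D$.*

*(a) $\tau_f\le L$ for every $f\in S$.*

*(b) Fix $\tau$ and a coordinate on $B(y,\tau)$ centred at $y$. For all $f\in S$ with $\tau_f=\tau$, the coordinates of the $r$ zeros have the same sum, which is zero if $\tau<L$. Their product is determined by $f(y)$.*

**Proof.** Put $Q=v_B(\omega)-M+rs>L$. For $f\in S$, write $F=f/\omega=UP$, where $P=\prod_{\alpha\in D}(t-\alpha)$. Put $J=H/\omega$. Subscripts denote Taylor coefficients at a point $y\in D$. By (5), $F_i-J_i\in\mathcal O$.

The linear factors in the numerator and denominator of $U$ have their roots outside $D$. Hence $v(U_0)=-Q$ and $v(U_i)\ge-Q-is$. Also $v(P_{r-i})\ge i\tau_f$, and $\tau_f>s$. Multiplying the series gives

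$$
F_r\in U_0(1+\mathfrak m),\qquad
F_{r-1}=U_0\Big(\sum_{\alpha\in D}(y-\alpha)+\chi\Big),\quad v(\chi)>\tau_f. \tag{7}
$$

Choose $c$ with $v(c)=L-Q<0$. The rational function $J_{r-1}(y)-c$ has no pole in $D$. Fix $f\in S$, with zeros $\alpha_1,\dots,\alpha_r$ in $D$. If $d=v(y-\alpha_1)$ satisfies

$$
s<d<\min\{L,\ \min_i v(\alpha_i-\alpha_1)\},
$$

then (7) gives $v(J_{r-1}(y)-c)=d-Q$, which varies with $d$. A rational function without zeros or poles in $D$ has constant valuation there. So $J_{r-1}(y)=c$ for some $y\in D$.

At this $y$, every $f\in S$ satisfies $F_{r-1}\in c(1+\mathfrak m)$ and $U_0\in J_r(1+\mathfrak m)$. Therefore

$$
\sum_{\alpha\in D}(y-\alpha)+\chi\in\frac{c}{J_r}(1+\mathfrak m),\qquad
P(y)\in\frac{f(y)}{\omega(y)J_r}(1+\mathfrak m).
$$

The element $c/J_r$ is independent of $f$ and has valuation $L$. The first left side has valuation at least $\tau_f$, which proves (a). Rescaling and taking residues proves (b). □

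The third step contracts the disc about a node.

**Lemma 4.** *Let $B=B(x,s)$, and let $x$ be doubled and alone in $D=D(x,s)$. Suppose (6) holds with $M<v(f(x))$. Suppose every $f\in S\neq\emptyset$ has between $1$ and $r$ zeros in $D$ and satisfies $v_B(f)\le M$, with equality if it has $r$ zeros there. Define $s'>s$ by $v(f(x))=M+r(s'-s)$. Then $S$ is in a position of type III on $B'=B(x,s')$, with parameters $(r,L+2(s'-s))$.*

**Proof.** By (4), $\sum_{\alpha\in D}(v(\alpha-x)-s)\ge r(s'-s)$, with equality if there are $r$ terms. If there are fewer terms, one exceeds $s'-s$. If there are $r$, then either all equal $s'-s$, or one is larger and another smaller. This is the required alternative. Finally, $v_{B'}(\omega)=v_B(\omega)+2(s'-s)$ gives (6). □

The fourth step shows that candidates with a zero close to an old node can be postponed. As they survive more evaluations elsewhere, fewer of their zeros can remain near that node.

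**Lemma 5.** *Let $x$ be a node, $B=B(x,s)$ and $D=D(x,s)$. Suppose the candidates in $S_0$ have no zero in $D$, while those in $S_1$ have a zero in $D$ and at most $R$ zeros in $B$. Make further evaluations in $B\setminus D$.*

*(a) If $S_0$ has a survivor after at least $R$ evaluations, then $S_1$ has none.*

*(b) Suppose $S_0$ loses its last member at evaluation $h_0$, where $h_0=1$ if it is initially empty. Continue at arbitrary new points of $B\setminus D$. Then either $S_1$ has no survivor after $\max\{h_0,R\}$ evaluations, or there is a time $h\in[h_0,R]$ at which its survivors satisfy the conditions on zeros and on $v_B$ in Lemma 4, with $R-h+1$ in place of $r$ and some $M'<v(f(x))$ in place of $M$.*

**Proof.** For $f\in S_1$ and $g\in S_0$, (4) gives $v_B(f)<v(f(x))=v_B(g)$. If both survive $h$ evaluations, then $f$ has at least $h$ zeros in $B\setminus D$ by Lemma 1. This proves (a). It also shows that, at time $h=h_0$, every survivor in $S_1$ has at most $R-h+1$ zeros in $D$.

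If no survivor attains this bound, make another evaluation; the bound then holds with $h+1$. Every survivor has a zero in $D$, so the bound is attained at some $h\le R$ unless $S_1$ dies out. A survivor $f$ attaining it has at most $h-1$ zeros in $B\setminus D$. By Lemma 1, it maximizes $v_B$ among all survivors. Take $M'=v_B(f)$. □

### 3.2. The complete method

Put $L_f=L$ in types I and II. In type III, put

$$
L_f=L+2(\varepsilon_f-s)\ge L,\qquad \varepsilon_f=\max_i v(\alpha_i-x).
$$

**Proposition 1.** *Let $S$ be in a position with parameters $(r,L)$, and let $k\ge r-1$. There is a rule that makes $k$ evaluations at new points of the region and then names $z\in B$ such that every surviving $f\in S$ has a zero $\alpha$ with*

$$
v(z-\alpha)\ge2^{k-r+1}L_f. \tag{8}
$$

**Proof.** We use induction on $k$. For each $k$, types I and II use only smaller values of $k$, and type III may also use type II with the same $k$. Evaluations that are no longer needed are made at arbitrary new points of the set to which the rule is confined.

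*Type III.* Let $S_0$ consist of the members with no zero in $D(x,s)$, and let $S_1$ be the rest. The set $S_0$ is of type II, and its members have $L_f=L$. Follow its rule and apply Lemma 5 with $R=r-1$.

If $S_0$ survives to the end, or both sets die out, we are done. Otherwise, after $h\le r-1$ evaluations, Lemma 4 applies with $r-h$ in place of $r$. Induction with $k-h$ evaluations gives (8), since the exponent is unchanged and

$$
L+2(s'-s)+2(\varepsilon_f-s')=L_f .
$$

*Types I and II.* For $r=1$, use Lemma 2. Let $r\ge2$. In Steps 1–5, the zeros of $f$ are its $r$ zeros in the region.

**Step 1: the first evaluation.** Call $f\in S$ *tight* if its zeros lie in one cell of $B$. In type I, all members are tight.

In type II, let $w_1,\dots,w_r\ne0$ be the coordinates of the zeros, centred at $x$ and formed with $\lambda$. If $x$ is not doubled, $\sum w_i$ is independent of $f$. If $x$ has companion $x+\eta$, then (2) gives

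$$
\operatorname{res}\Big(\frac{\lambda}{\eta}\Big(\frac{f(x+\eta)}{f(x)}-1\Big)\Big)=-\sum_i\frac1{w_i},
$$

so $\sum1/w_i$ is independent of $f$. In both cases, all tight members have their zeros in the same cell. Its coordinate $b$ is nonzero, and it contains no node.

*Case 1: there are tight members.* Apply Lemma 3 to them and evaluate at the resulting $y$. For every $f\in S$, put $\tau_f=\min v(\alpha-y)$. This equals $s$ exactly when $f$ is not tight, so always $\tau_f\le L$. We claim that

$$
\tau_f<L\ \Longrightarrow\ f\text{ has zeros in at least two cells of }B(y,\tau_f)\text{ other than the cell of }y. \tag{9}
$$

For tight $f$, let $\xi_i$ be the coordinates in Lemma 3(b). For other $f$, put $\xi_i=1-b/w_i$ if $x$ is doubled, and $\xi_i=w_i-b$ otherwise. In each case the $\xi_i$ sum to zero and do not all vanish. So they take at least two different nonzero values, which proves (9).

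Define $\sigma\ge s$ by $v(f(y))=M+r(\sigma-s)$. By (4), $\sigma$ is the mean of the $r$ values $v(\alpha-y)$ for every survivor.

*Case 2: there are no tight members.* Make no evaluation yet, and put $y=x$ and $\sigma=\tau_f=s$.

In both cases let $B^*=B(y,\sigma)$.

**Step 2: members with an isolated zero.** Call $f$ *split* if some cell of $B_f=B(y,\tau_f)$ contains exactly one of its zeros. In Steps 3–5 we give a rule for the other members, with all nodes in the intersection of $B^*$ and the region. Follow that rule until $r-1$ evaluations have been made in all.

Suppose a split member $f$ survives at this time. Since $B^*\subset B_f$ and $v_{B_f}(f)=M+r(\tau_f-s)$, (6) yields

$$
v_{B_f}(\omega)>M-rs+L+(r-1)\tau_f=v_{B_f}(f)-\tau_f+L .
$$

Switch to Lemma 2, whose cell lies in the region. It gives (8) for all survivors. If no split member survives, continue the original rule.

We may therefore discard the split members. Divide the rest into

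$$
S_0=\{f:\tau_f=\sigma\},\qquad S_1=\{f:\tau_f<\sigma\}.
$$

A member of $S_0$ has $r$ zeros in $B^*$, none in $D(y,\sigma)$. A member of $S_1$ has a zero in $D(y,\sigma)$. As it is not split, it has at most $r-2$ zeros in $B^*$. If $\sigma<L$, it has at most $r-4$, by (9). If $\sigma>s$, then $y$ is the only node in $B^*$. If $\sigma=s$, then $S_1$ is empty.

**Step 3: the case $\sigma\ge L$.** If $k=r-1$, name $y$. Let $k\ge r$. With $L^+=L+\sigma\ge2L$, the evaluation at $y$ gives

$$
L^+>\sigma,\qquad v_{B^*}(\omega)>v(f(y))-r\sigma+L^+ .
$$

By Lemma 3(b), $S_0$ is of type II on $B^*$ with parameters $(r,L^+)$. Follow its rule for $k-1$ evaluations, which gives precision $2^{k-r}L^+$, and apply Lemma 5 with $R=r-2$.

If a time $h$ as in Lemma 5(b) occurs, double $y$. We have then made $h+1$ evaluations in $B^*$ after $y$, so Lemma 4 applies with parameters $(r-h-1,L^+)$. There remain $k-h-2$ evaluations. Induction again gives precision $2^{k-r}L^+\ge2^{k-r+1}L$.

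**Step 4: the set $S_0$ when $\sigma<L$.** Each member has its zeros in $l$ cells of $B^*$, where $2\le l\le r/2$. So we may assume $r\ge4$. Let $p_f$ be the polynomial giving $\operatorname{res}(f(t)/f(y))$ in a fixed coordinate on $B^*$. An evaluation in a cell reveals the value of $p_f$ at its coordinate. Let $E_l$ be the Zariski closure of the set of surviving $p_f$ with exactly $l$ distinct roots.

There are finitely many choices of multiplicities. For each choice, $p_f$ depends rationally on its $l$ distinct roots. In Case 2 these roots, or their reciprocals, satisfy a nontrivial linear equation. Hence $\dim E_l\le l-1$.

In Case 1 we have $\sum\xi_i=0$, and $\prod\xi_i$ is a nonzero number independent of $f$. For $\sigma>s$, this is Lemma 3(b). For $\sigma=s$, it follows from

$$
\operatorname{res}(f(y)/f(x))=\prod_i(1-b/w_i),
$$

together with the known value of $\prod w_i$ when $x$ is not doubled. The $l$ distinct values of $\xi_i$ thus lie in a hyperplane through the origin and satisfy a further polynomial equation that fails at the origin. Hence $\dim E_l\le l-2$.

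Place each further node in a cell of $B^*$ without nodes. Choose its coordinate $w$ so that the map $p\mapsto p(w)$ is

* nonconstant on every irreducible component of positive dimension of every $E_l$;
* injective and nowhere zero on the union of those $E_l$ that are finite.

Only finitely many $w$ are excluded. Each such evaluation lowers every positive dimension. Count evaluations from the start of the position, including $y$ in Case 1. Then $E_l$ is finite after $l-1$ evaluations, and after $\lfloor r/2\rfloor$ evaluations all survivors have the same polynomial $p$.

Choose a root of $p$ of least multiplicity $r'\le r/2$. If $r'=r/2$, then $p\in E_2$, and only the first evaluation can have fallen in the cell of a root. In that case choose a root whose cell has no node.

If the chosen cell has no node, continue as above until $r-r'$ evaluations have been made. The survivors are then of type I on $B^*$, with value $v(f(y))$ and parameters $(r',L)$.

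Otherwise the cell has exactly one node and $r'<r/2$. Continue until $r-r'-1\ge\lfloor r/2\rfloor$ evaluations have been made, and then double that node. Lemma 4 applies there with value $v(f(y))$ and parameters $(r',L)$.

In both cases, induction with $k-(r-r')$ evaluations gives (8). All nodes after $y$ lie in $B^*\setminus D(y,\sigma)$ and in the region.

**Step 5: the set $S_1$ when $s<\sigma<L$.** While following Step 4, apply Lemma 5 on $B^*$ with $R=r-3$. If $S_0$ survives all $k-1\ge R$ evaluations after $y$, then $S_1$ dies out.

If a time $h$ as in Lemma 5(b) occurs, double $y$. We have made $h+2$ evaluations in $B^*$, and $R-h+1=r-(h+2)$. So Lemma 4 applies with parameters $(r-h-2,L)$, and induction with $k-h-2$ evaluations gives (8). □

## 4. Convergence Analysis

**Theorem 1.** *Let $n>m\ge1$ and $0<\theta<1$. There are a constant $C$ and a method $\psi$ using $n$ values of $f$, the first at $x$, such that for all $(f,x)\in\mathcal F_m(\theta)$ with $e\le1/C$, the point $z=\psi(f,x)$ satisfies*

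$$
\operatorname{dist}(z,Z(f))\le Ce^{2^{n-m}},\qquad |z-x|\le Ce^{1/m}. \tag{10}
$$

*If also $|f'(x)|>Ce$, then*

$$
\operatorname{dist}(z,Z(f))\le C\Big(\frac{e^2}{|f'(x)|}\Big)^{2^{n-2}}. \tag{11}
$$

**Proof.** Translate so that $x=0$. We first work over $K$. Let $\gamma_0>0$ be the valuation of the sequence $(1/\nu)$. Evaluate at $0$ and at its companion, and put $M=v(f(0))$. For a candidate $f$, put $\kappa=v(f'(0))$ and $\varepsilon=\max v(\alpha_i)$.

The divided difference at the two nodes differs from $f'(0)$ by an element of valuation at least $2M$. The data therefore decide whether $2\kappa<M$, and determine $\kappa$ when this holds. We use the expansion

$$
f(t)=f(0)+f'(0)t+t^2q(t),\qquad q\in\mathcal A. \tag{12}
$$

Below, $\gamma>0$ is chosen with $2^n\gamma<\gamma_0$.

Suppose $2\kappa<M$. Put $s=M-\kappa>\kappa$ and $B=B(0,s)$. By (12), every candidate has exactly one zero in $B$, with $\varepsilon=s$ and $v_B(f)=M$. Also $v_B(\omega)=2s$. Take $\gamma<s-\kappa$ and apply Lemma 2 with $L=2s-\kappa-\gamma$. We obtain

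$$
v(z-\alpha)\ge2^{n-2}L>2^{n-2}(2\varepsilon-\kappa)-\gamma_0\ge2^{n-m}\varepsilon-\gamma_0. \tag{13}
$$

The last inequality uses $\kappa<\varepsilon$ if $m\ge2$, and $\kappa=0$ if $m=1$.

Suppose $2\kappa\ge M$. Then (12), evaluated at a zero, gives $\varepsilon\le\kappa$. Put $s=M/m$. A candidate has at most $m$ zeros, and their valuations sum to $ms$. So either it has $m$ zeros of valuation $s$, or it has one of larger valuation and at most $m-1$ in $B(0,s)$. For $\gamma<s$, this is a position of type III with parameters $(m,2s-\gamma)$. Proposition 1 with $k=n-2$ gives

$$
v(z-\alpha)\ge2^{n-m-1}(2\varepsilon-\gamma)>2^{n-m}\varepsilon-\gamma_0. \tag{14}
$$

In both cases, all nodes and the output have valuation at least $\varepsilon/m$.

Now consider a game over $\mathbb C$ with parameter $C$. A solver successively chooses $n$ points of $|t|<\theta$, beginning with $0$, and an opponent answers each with a number. The solver then names $z$. The solver wins if the conclusions of the theorem hold for every $f$ in the class that agrees with the answers and has $e\le1/C$. By backward induction, one player has a winning strategy. A winning strategy for the solver is the required method.

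Suppose the opponent wins for every $C=\nu$. Play the rule over $K$ against these strategies, coordinate by coordinate, using representatives of the nodes that lie in $|t|<\theta$. For each $\nu$ there is then a function $f_\nu$ in the class, with $e_\nu\le1/\nu$, that agrees with the answers and violates a conclusion with $C=\nu$.

The sequence $(f_\nu)$ is a surviving candidate, and $v((e_\nu))=\varepsilon$. The estimates above give (10) with $C=\nu$ for most $\nu$. In the first case (13) gives (11) as well. In the second case the hypothesis of (11) fails for most $\nu$, because $\varepsilon\le\kappa$. This is a contradiction. □

The proof of the matching bound perturbs a function while preserving earlier answers, an idea going back to Brent, Winograd and Wolfe [11]. Moving the zero away from the zeros of Wronskians is Colbrook's idea for $m=1$ [4]. We control all $m$ zeros at once and estimate the Wronskians through the Frobenius factorization, as Dwork and Robba do in [12].

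**Theorem 2.** *Let $n\ge m\ge1$ and $0<\theta<1$. For every $n$-evaluation method $\psi$, there are $c>0$ and a sequence of polynomials $f_\nu$ of degree at most $n$ such that $(f_\nu,0)\in\mathcal F_m(\theta)$, $0<e_\nu\to0$, and*

$$
\operatorname{dist}(\psi(f_\nu,0),Z(f_\nu))\ge c\,e_\nu^{2^{n-m}}.
$$

*Consequently the maximal uniform order on $\mathcal F_m(\theta)$ is exactly $2^{n-m}$.*

**Proof.** Applied coordinate by coordinate, $\psi$ asks for $n$ successive $K$-linear functionals on polynomials of degree at most $n$. Put $\lambda=(1/\nu)$ and $\varepsilon=v(\lambda)$. Represent $f$ by $F(\zeta)=\lambda^{-m}f(\lambda\zeta)$. Let $\Lambda_0$ be the $\mathcal O$-module with basis

$$
\lambda^{(i-m)_+}\zeta^i,\qquad 0\le i\le n,
$$

and let $\Lambda_j$ be the submodule annihilated by the first $j$ functionals. Elimination, using a generator whose value has least valuation, shows that each $\Lambda_j$ is finitely generated.

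Call $F\in\Lambda_0$ *regular* if its residue has degree $m$ and distinct roots. It then has exactly $m$ zeros in $\mathcal O$, and $F'$ is a unit at each. Define

$$
d_{0,r}=\sum_{i=0}^{r-1}(i-m)_+,\qquad d_{j+1,r}=d_{j,r+1}+(r-1)d_{j,1}.
$$

For $j\le m$, induction gives $d_{j,r}=d_{0,r+j}$ and $d_{j,1}=0$. A second induction gives

$$
d_{j,r}=\tfrac12r(r-1)+r(2^{j-m}-1),\qquad j\ge m. \tag{15}
$$

We construct regular polynomials $F_j$ that agree with the first $j$ answers and have the following property, where $W$ denotes the Wronskian.

> $(\mathrm W_j)$ For each zero $a\in\mathcal O$ of $F_j$ and each $1\le r\le n+1-j$, there are $g_1,\dots,g_r\in\Lambda_j$ with $v(W(g_1,\dots,g_r)(a))\le d_{j,r}\varepsilon$.

Take $F_0=\prod_{i=1}^m(\zeta-i)$. The first $r$ basis elements verify $(\mathrm W_0)$.

*Moving the zeros.* Assume $(\mathrm W_j)$. For each zero $a\in\mathcal O$, let

$$
\rho_a=\min_{g\in\Lambda_j}v(g(a))\in[0,d_{j,1}\varepsilon],\qquad B_a=\{\zeta:v(\zeta-a)\ge\rho_a\}.
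$$

Cells of $B_a$ are defined as before. A generic complex combination $G$ of generators of $\Lambda_j$ has $v(G(a))=\rho_a$ for all $m$ zeros. For small $b\in\mathbb C$, the polynomial $F_j+bG$ is regular. Let $a(b)$ be its zero whose residue is near that of $a$.

If $\rho_a=0$, then $\operatorname{res}a(b)$ tends to $\operatorname{res}a$ as $b\to0$, and differs from it for $b\ne0$. If $\rho_a>0$, then $a(b)-a\in\mathfrak m$, and Taylor expansion gives

$$
\operatorname{res}\frac{a(b)-a}{G(a)}=\frac{-b}{\operatorname{res}F_j'(a)+b\operatorname{res}G'(a)},
$$

which is injective in $b$. In both cases $a(b)\in B_a$. Moreover, an arbitrarily small $b$ can be chosen so that every $a(b)$ avoids any prescribed finite set of cells of $B_a$.

*The induction step.* Let $j<n$, and let $\ell$ be the next functional. Fix $a$ and $r\le n-j$, and take $g_1,\dots,g_{r+1}$ from $(\mathrm W_j)$. Reorder them so that $v(\ell g_{r+1})$ is least. Subtracting $\mathcal O$-multiples of $g_{r+1}$, we may assume $g_1,\dots,g_r\in\Lambda_{j+1}$. The full Wronskian changes at most in sign.

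For a polynomial $g$, let $V(g)$ be the minimum of $v(g)$ on $B_a$. This is the Gauss valuation. It is attained outside finitely many cells, extends to rational functions, and satisfies $V(h')\ge V(h)-\rho_a$. Put $W_i=W(g_1,\dots,g_i)$, $W_0=1$ and $h_i=W_i/W_{i-1}$. The Frobenius factorization is

$$
\frac{W_{r+1}}{W_r}=\Big(\frac d{d\zeta}-\frac{h_r'}{h_r}\Big)\cdots\Big(\frac d{d\zeta}-\frac{h_1'}{h_1}\Big)g_{r+1}.
$$

Each factor lowers $V$ by at most $\rho_a$. Also $V(g_{r+1})\ge\rho_a$, because $g_{r+1}\in\mathcal O[\zeta]$ and $v(g_{r+1}(a))\ge\rho_a$. Hence

$$
V(W_r)\le v(W_{r+1}(a))+(r-1)\rho_a\le d_{j+1,r}\varepsilon .
$$

Choose $F_{j+1}=F_j+bG$ with its zeros outside the exceptional cells for all $a$ and $r$, and answer $\ell(F_{j+1})$. Earlier answers are preserved, and $(\mathrm W_{j+1})$ holds.

*The output.* After $n$ answers the method returns $z$. Move the zeros once more, avoiding the cell of $z/\lambda$ in each $B_a$ that contains it. By (15), the $m$ zeros $\alpha=\lambda a(b)$ of the resulting $f$ satisfy

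$$
v(z-\alpha)\le\varepsilon+d_{n,1}\varepsilon=2^{n-m}\varepsilon .
$$

Take all the numbers $b$ sufficiently small. Then $v(\alpha)=\varepsilon$, and the residue of $f$ is $t^m$ times a polynomial as close to $1$ as we wish. Thus, for most $\nu$, we have $(f_\nu,0)\in\mathcal F_m(\theta)$, and $f_\nu$ has no further zeros in $|t|<\theta$. Passing to a subsequence proves the inequality.

The last assertion follows from Theorem 1 if $n>m$, and by returning $x$ if $n=m$. □

### 4.1. Consequences

**Iteration.** Suppose $f_0$ has a zero $x^*$ of multiplicity at most $m$. Choose one class containing all $(f,x)$ with $f$ near $f_0$ and $x$ near $x^*$. For a sufficiently close start, (10) gives $e_{k+1}\le Ce_k^{2^{n-m}}$ and makes the sum of the step lengths small. The iterates therefore stay in the class and converge to a zero of $f$. The neighbourhood and the constant are independent of $f$. If the limit is simple, (11) gives order $2^{n-1}$.

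**Unknown $\theta$.** Let $C_j>j$ be increasing constants for $\theta=1/j$. After evaluating $f(x)$, use the method with the largest $j$ such that $C_j\le\log(1/|f(x)|)$, and return $x$ if there is none. On any fixed class, $j\to\infty$ uniformly as $e\to0$. By (3), for small $e$ we have $e\le1/C_j$ and $C_j=O(\log(1/e))$. So one method has error $O(e^{2^{n-m}}\log(1/e))$ on every $\mathcal F_m(\theta)$.

**Semialgebraic rules.** The rules in Theorem 1 can be chosen semialgebraic in the real and imaginary parts of the data. Take $x=0$ and $N=n+2m+2$. By Cauchy's estimates, there is $\theta'\le\theta/2$ such that all Hermite interpolants of degree at most $N$ to functions in the class, at points of $|t|\le\theta/2$, are bounded by $1/\theta'$ there. Restrict the game to polynomials of degree at most $N$ in $\mathcal F_m(\theta')$. The solver wins for large $C$, and the winning condition is semialgebraic. Quantifier elimination and semialgebraic choice [13] give a semialgebraic winning strategy.

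Apply this strategy to an analytic $f$ with small $e$. Interpolating $f$ at the nodes, at its nearest zero, and with multiplicity $m+1$ at $0$ gives a polynomial allowed in the game, so $|z|\le Ce^{1/m}$. Let $P$ also interpolate with multiplicity $m+1$ at $z$. Then $P$ has a zero $\beta$ within the distances (10) and (11) of $z$, and $f(\beta)=O(|\beta-z|^m)$. By (3), $f$ has a zero within $O(|\beta-z|)$ of $z$.

### 4.2. A special case: an explicit weighted Newton method

Let $m=2$, $n=3$ and $f(x)\ne0$. If $|f'(x)|^2\ge\theta|f(x)|$, put

$$
y=x-2\frac{f(x)}{f'(x)},\qquad
z=x-\frac{2}{1+w}\,\frac{f(x)}{f'(x)},\qquad
w=\sqrt{-\frac{f(y)}{f(x)}},\quad \operatorname{Re}w\ge0. \tag{16}
$$

Otherwise put $y=x+\sqrt{f(x)}$, and let $z$ be either root of the quadratic $H$ that matches $f(x)$, $f'(x)$ and $f(y)$.

**Theorem 3.** *This method has the maximal uniform order two on $\mathcal F_2(\theta)$.*

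**Proof.** It suffices to show that, for every sequence in the class with $x=0$ and $e_\nu\to0$, some zero $\alpha$ satisfies $v(z-\alpha)\ge2\varepsilon$. Use $M,\kappa,\varepsilon$ as in Theorem 1. Direct substitution shows that $H(z)=0$ in (16) too. Put $d=v(H'(z))$. We claim that

$$
v(y)\ge\varepsilon,\qquad v(z)\ge\varepsilon,\qquad v(z-y)\ge d .
$$

In the first branch $M\ge2\kappa$. By (12), $\varepsilon\le M-\kappa$ and $w\in\mathcal O$. Thus $1+w$ is a unit. The claim follows from

$$
H'(z)=wf'(0),\qquad z-y=\frac{2w}{1+w}\,\frac{f(0)}{f'(0)}.
$$

In the second branch $|f'(0)|^2<\theta|f(0)|$, and so $|f''(0)|\ge\theta$. The leading coefficient of $H$ lies in $f''(0)/2+\mathfrak m$. Hence the discriminant of $H$ has valuation $M$, and its roots have valuation at least $M/2$. Thus $d=v(y)=M/2$, and (12) gives $\varepsilon\le M/2$. The claim follows again.

Now $f=H+t^2(t-y)q$ with $q\in\mathcal A$. Therefore $v(f(z))\ge2\varepsilon+d$ and $v(f'(z)-H'(z))\ge2\varepsilon$. If $d\ge2\varepsilon$, then $v(f(z))\ge4\varepsilon$, and (2) supplies the required zero. If $d<2\varepsilon$, then $v(f(z)/f'(z))\ge2\varepsilon$, and the identity $f'/f=u'/u+\sum1/(t-\alpha_i)$ supplies it. Maximality follows from Theorem 2. □

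## 5. Comparison of Methods

Apply either method in (1), with rational weights, to $f(t)=t^2-\delta^2$. By scale invariance its output is $\delta\Phi(x/\delta)$, where $\Phi$ is an odd rational function. So $\Phi$ is not identically $1$ or $-1$. Fix $a\ne\pm1$ at which the method is defined and $\Phi(a)\ne\pm1$. For $x=a\delta$, the errors before and after the step are both fixed positive multiples of $|\delta|$. The uniform order on $\mathcal F_2(\theta)$ is therefore at most one.

**Table 1.** Orders guaranteed at a simple zero and uniformly through a double zero.

| Method | Evaluations | Simple zero | Uniform on $\mathcal F_2(\theta)$ |
|---|---|---|---|
| Two steps of (1), rational weight | 4 | 5 | at most 1 |
| Three steps of (1), rational weights | 5 | 8 | at most 1 |
| Theorem 1, $m=2$ | 4 | 8 | 4 |
| Theorem 1, $m=2$ | 5 | 16 | 8 |
| Theorem 1, $m=2$ | $n\ge3$ | $2^{n-1}$ | $2^{n-2}$ |

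This comparison counts evaluations only. The methods (1) apply to real smooth functions and need few arithmetic operations. Ours require analyticity and complex nodes, and we have not estimated their constants or the arithmetic cost of the general rules.

## 6. Conclusions

On the analytic classes $\mathcal F_m(\theta)$, the maximal uniform order for approximating one zero deterministically with $n\ge m$ evaluations is $2^{n-m}$. Each additional zero allowed in the cluster thus costs exactly one evaluation. Function values attain this order, and arbitrary linear functionals cannot exceed it. For $n>m$, the same method retains the Kung–Traub order $2^{n-1}$ at simple zeros.

## References

1. Sivakumar, P.; Jayaraman, J. Some new higher order weighted Newton methods for solving nonlinear equation with applications. *Math. Comput. Appl.* **2019**, *24*, 59.
2. Kung, H.T.; Traub, J.F. Optimal order of one-point and multipoint iteration. *J. Assoc. Comput. Mach.* **1974**, *21*, 643–651.
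3. Woźniakowski, H. Maximal order of multipoint iterations using $n$ evaluations. In *Analytic Computational Complexity*; Academic Press: New York, 1976.
4. Colbrook, M.J. Adversarial Wronskians: A proof of the Kung–Traub conjecture. arXiv:2610.40660, 2026.
5. Castro Marín, R.A. Proof of the Cordero–Torregrosa conjecture for methods with arbitrary rules and its refinement under paired function and Jacobian evaluations. arXiv:2611.08801, 2026.
6. Schröder, E. Ueber unendlich viele Algorithmen zur Auflösung der Gleichungen. *Math. Ann.* **1870**, *2*, 317–365.
7. Chun, C.; Neta, B. Comparative study of methods of various orders for finding repeated roots of nonlinear equations. *J. Comput. Appl. Math.* **2018**, *340*, 11–42.
8. Giusti, M.; Lecerf, G.; Salvy, B.; Yakoubsohn, J.-C. On location and approximation of clusters of zeros of analytic functions. *Found. Comput. Math.* **2005**, *5*, 257–311.
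9. Becker, R.; Sagraloff, M.; Sharma, V.; Yap, C. A near-optimal subdivision algorithm for complex root isolation based on the Pellet test and Newton iteration. arXiv:1509.06231, 2015.
10. Robinson, A. *Non-standard Analysis*; North-Holland: Amsterdam, 1966.
11. Brent, R.; Winograd, S.; Wolfe, P. Optimal iterative processes for root-finding. *Numer. Math.* **1973**, *20*, 327–341.
12. Dwork, B.; Robba, P. Effective $p$-adic bounds for solutions of homogeneous linear differential equations. *Trans. Amer. Math. Soc.* **1980**, *259*, 559–577.
13. van den Dries, L. *Tame Topology and O-minimal Structures*; Cambridge University Press: Cambridge, 1998.
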